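# Local accuracy versus the spatial distribution function: sharp limits for constrained kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained kriging and its covariance-matching extension aim at one map that is accurate site by site and that also predicts nonlinear functionals, notably the spatial distribution function. We determine how far any map linear in the data can do both. The setting is a nondifferentiable, stationary Gaussian signal with known covariance and a power-law spectral tail, observed with error at $n\to\infty$ stratified sites in a square. Error in the distribution function is integrated over thresholds.

For the spherical covariance, the best predictor of the distribution function has mean-squared error of order $n^{-5/6}$. Constrained kriging attains only $n^{-2/3}$, as does ordinary kriging, and the usual covariance-matching predictor on small blocks does no better. We give a lower bound for every linear map in terms of its local accuracy. We also show that a linear map can be asymptotically efficient for the distribution function only if its average local mean-squared error is, in the limit, at least twice the kriging variance. The order of the bound and the constant two are attained by maps that satisfy the covariance-matching constraints exactly, on any sufficiently fine partition where these can be met.

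*Keywords:* Covariance-matching constrained kriging; Infill asymptotics; Lower bound; Measurement error; Spatial cumulative distribution function

## 1. Introduction

A pollution map is usually read in two ways. A resident looks up the value at one address, while a regulator asks what fraction of the region lies above a limit. The second question, asked for all limits at once, concerns the *spatial cumulative distribution function* (SCDF; e.g., Lahiri et al., 1999). Kriging is designed for the first question, and its maps are too smooth for the second.

Cressie (1993) therefore required a linear predictor to have the variance of its predictand. Aldworth and Cressie (2003) added covariances, in practice within small blocks of neighboring locations. For a Gaussian signal, both methods give an exactly unbiased SCDF. Their mean-squared prediction error (MSPE) for threshold functionals has been studied by simulation, there and in Hofer and Papritz (2010). Other corrections for smoothing are due to Olea and Pawlowsky (1996) and to Journel et al. (2000), who stressed that reproducing a variogram costs local accuracy.

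A parallel literature begins with constrained Bayes estimation (Louis, 1984; Ghosh, 1992). The least cost of matching a prior variance or distribution is given by optimal transport, and the resulting MSPE is *at most* twice the minimum (Blau and Michaeli, 2018; Freirich et al., 2021; Jaffe et al., 2025). Those results concern the law of the predictor over repeated realizations, whereas the SCDF belongs to the realization at hand. Shen and Louis (1998) target the realized distribution with a nonlinear, rank-based rule, and Bickel and Ritov (2003) ask when one nonparametric estimator can be plugged efficiently into many functionals. Rates for the time-indexed analogue of the SCDF, from error-free data, are given by Ngo and Ogawa (2011) and Altmeyer (2017). We know of no earlier lower bound that ties the SCDF error of a linear map to its local error.

In this paper we prove such a bound for rough Gaussian signals under infill sampling with measurement error. We then construct predictors that attain it while obeying the constraints of Aldworth and Cressie (2003) on fine partitions. For their spherical model, one of these predictors improves on theirs for the SCDF by a factor of order at least $n^{1/6}$ and is asymptotically efficient. It pays with a doubled local MSPE, and no efficient linear predictor can pay less.

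Section 2 sets out the model, Section 3 gives the lower bounds, and Section 4 treats constrained predictors. Section 5 specializes to the spherical covariance, and Section 6 concludes. Proofs are in the appendix.

## 2. Spatial model

Let $D=[0,1]^2$. The data $\mathbf Z$ consist of
$$Z(s_i)=S(s_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The following conditions are assumed throughout.

**(M1)** The signal $S(\cdot)$ is a stationary Gaussian process on $\mathbb R^2$ with mean $\mu$, variance 1, and covariance $C(\xi)=\int e^{i\omega'\xi}f(\omega)\,d\omega$. The density $f$ is continuous and positive, and for some $A>0$ and $0<\alpha<2$,
$$f(\omega)\sim f_0(\omega)\equiv A|\omega|^{-2-\alpha},\qquad |\omega|\to\infty .$$

**(M2)** The $\varepsilon_i$ are independent $N(0,\tau^2)$ variables, independent of $S(\cdot)$, with $\tau^2>0$.

**(M3)** The domain is cut into $n$ congruent square cells, and each cell contains one site, in any fixed position.

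Condition (M1) covers Matérn covariances of smoothness $\alpha/2<1$ and the spherical covariance (Section 5). Both $f$ and $\tau^2$ are known. Put
$$h\equiv n^{-1/(2+\alpha)},$$
which is the order of the distance over which kriging averages the data. All statements are for sufficiently large $n$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $f$ and $\tau^2$.

## 3. Spatial prediction of the distribution function

### 3.1. Two measures of accuracy

The SCDF of a surface $T(\cdot)$ is $F_T(t)\equiv\int_D I(T(s)\le t)\,ds$. For random distribution functions, define
$$d(F,G)^2\equiv E\int_{\mathbb R}\{F(t)-G(t)\}^2dt .$$
Let $\hat S_{\rm sk}(s)=E[S(s)|\mathbf Z]$ be the simple kriging predictor and $\sigma_s^2$ its MSPE. We judge a prediction surface $\hat S$ by
$$\theta(\hat S)\equiv\frac{\int_D{\rm MSPE}[\hat S(s)]\,ds}{\int_D\sigma_s^2\,ds}-1,\qquad R(\hat S)\equiv d(F_{\hat S},F_S)^2 .$$
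Thus $\theta\ge0$ is the relative loss of local accuracy, and $R$ is the integrated MSPE of the SCDF read off the map.

Among all predictors of $F_S$, even those that use $\mu$, the best is
$$F^*(t)\equiv E[F_S(t)|\mathbf Z]=\int_D\Phi\{(t-\hat S_{\rm sk}(s))/\sigma_s\}\,ds,$$
where $\Phi$ is the standard normal distribution function. With $R^*\equiv d(F^*,F_S)^2$, orthogonality gives
$$R(\hat S)=R^*+d(F_{\hat S},F^*)^2. \tag{3.1}$$
A sequence of surfaces is *efficient* if $R(\hat S)/R^*\to1$.

**Proposition 1.** *There is a constant $\kappa>0$ such that $\inf_D\sigma_s^2\sim\int_D\sigma_s^2\,ds\sim\kappa h^\alpha$. Moreover, $\sup_D\sigma_s^2\lesssim h^\alpha$ and $R^*\asymp h^{2+\alpha/2}$.*

**Proof.** See the appendix. □

The statements about $\sigma_s^2$ are of a familiar kind (cf. Stein, 1999). We prove them because we need them up to the boundary of $D$.

### 3.2. Linear surfaces

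A *linear surface* has the form $\hat S(s)=\mu+\mathbf a(s)'(\mathbf Z-\mu\mathbf 1)$, where $\mathbf a(\cdot)$ is nonrandom, bounded and measurable. When the weights sum to one, $\mu$ drops out. No continuity or moment matching is assumed. Define
$$\Gamma(y)\equiv1+\int_{\min(y,1)}^1x^{1/2-2/\alpha}\,dx,\qquad y>0.$$
For $y\le1$, this is of order $y^{3/2-2/\alpha}$ if $\alpha<4/3$, of order $1+\log(1/y)$ if $\alpha=4/3$, and of order 1 if $\alpha>4/3$.

**Proposition 2.** *Every linear surface satisfies*
$$R(\hat S)/R^*\gtrsim\Gamma\{\theta(\hat S)+h^\alpha\}. \tag{3.2}$$

**Proof.** See the appendix. □

Hence, for $\alpha\le4/3$, local optimality ($\theta\to0$) makes $R/R^*$ diverge. The next result applies for every $0<\alpha<2$ and has an exact constant.

**Proposition 3.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and $n_\epsilon$ with the following property. If $n\ge n_\epsilon$ and a linear surface satisfies ${\rm MSPE}[\hat S(s)]\le(2-\epsilon)\sigma_s^2$ on a set of area at least $\epsilon$, then*
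$$R(\hat S)\ge(1+c_\epsilon)R^* .$$
*In particular, every efficient sequence of linear surfaces has $\liminf\theta(\hat S)\ge1$.*

**Proof.** See the appendix. □

## 4. Kriging with matched covariances

Divide $D$ into finitely many pixels of equal area, each containing one prediction node, and partition the nodes into blocks. Let $D_l$ be the union of the pixels of block $l$, and let $\rho$ be the largest diameter of the $D_l$. A *matched surface* is a linear surface that is constant on each pixel and satisfies the constraints of Aldworth and Cressie (2003):

**(P1)** $\mathbf a(u)'\mathbf 1=1$ at each node $u$.

**(P2)** ${\rm cov}[\hat S(u),\hat S(u')]=C(u-u')$ for all nodes $u,u'$ of the same block, including $u=u'$.

Call the partition *feasible* if a matched surface exists.

Let $\hat\mu$ be the generalized-least-squares estimator of $\mu$, with variance $V$. On a block, let $\mathbf S$ be the signal vector and $\hat{\mathbf S}_{\rm ok}$ its ordinary kriging (OK) predictor. Put $\mathbf P={\rm var}[\mathbf S]-V\mathbf 1\mathbf 1'$ and $\mathbf Q={\rm var}[\hat{\mathbf S}_{\rm ok}]-V\mathbf 1\mathbf 1'$. When both are positive definite, the partitioned covariance-matching (PC) predictor of Aldworth and Cressie is
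$$\hat{\mathbf S}_{\rm pc}=\hat\mu\mathbf 1+\mathbf P^{1/2}\mathbf Q^{-1/2}(\hat{\mathbf S}_{\rm ok}-\hat\mu\mathbf 1). \tag{4.1}$$
Constrained kriging (CK) is the scalar case. At each $s\in D$, it minimizes the MSPE among unbiased linear predictors of variance 1.

**Proposition 4.** *(i) Simple kriging, OK and CK all satisfy $\theta\lesssim h^\alpha$ and $R/R^*\asymp\Gamma(h^\alpha)$.*

*(ii) Whenever PC exists, and whatever the number of nodes per block,*
$$\theta(\hat S_{\rm pc})\lesssim h^\alpha+(\rho/h)^\alpha,\qquad R(\hat S_{\rm pc})/R^*\gtrsim\Gamma\{h^\alpha+(\rho/h)^\alpha\}.$$

**Proof.** See the appendix. □

Thus CK removes the bias of OK without improving its rate. Informally, $F^*$ blurs the histogram of the kriging map, whereas CK stretches it. The two operations agree on average over realizations, but not on a given one.

Two other ways of supplying the missing variance do better. The first sharpens the kriging map:
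$$\hat S_{\rm sk}(s)+c_s\int_D\psi_s(u)\hat S_{\rm sk}(u)\,du. \tag{4.2}$$
Here $\psi_s$ is a filter of width $b$ that integrates to zero, and $c_s$ makes the variance equal to 1. This is the unsharp mask of image processing, and it is related to the spectral correction of Journel et al. (2000). Varying $b$ moves the predictor along the curve (3.2).

The second uses the data as their own simulation noise:
$$\hat S_{\rm sk}(s)+\sigma_sW_j. \tag{4.3}$$
Here $W_1,\dots,W_{n-1}$ are uncorrelated contrasts of $\mathbf Z$ with unit variance, and $j$ changes from block to block. The reuse of whitened residuals is borrowed from the spatial bootstrap (Solow, 1985).

Lemma 3 in the appendix converts either formula into a matched surface, with weights fixed before the data are seen.

**Proposition 5.** *Suppose that the partition is feasible and $\rho^\alpha\le1/n$.*

*(i) There is a constant $K$ such that, for every $\theta_0\in[Kh^\alpha,1]$, some matched surface has*
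$$\theta(\hat S)\le\theta_0,\qquad R(\hat S)/R^*\lesssim\Gamma(\theta_0).$$

*(ii) Some matched surface has*
$$\theta(\hat S)\le1+O(h),\qquad R(\hat S)/R^*\le1+O(h^{\alpha/2}).$$

**Proof.** See the appendix. □

Part (i), together with Proposition 4(i) for smaller $\theta_0$, shows that (3.2) has the right order. Part (ii) shows that the constant 2 in Proposition 3 is exact. For comparison, one conditional simulation also has $\theta=1$, but it has $R=2R^*$.

Linearity is essential to the lower bounds. Let $U(s)\in[0,1]$ be the areal rank of $\hat S_{\rm sk}(s)$, with ties broken by the first coordinate of $s$. In the manner of Shen and Louis (1998), put $\hat S_{\rm rk}(s)\equiv(F^*)^{-1}(U(s))$.

**Proposition 6.** *The nonlinear surface $\hat S_{\rm rk}$ has $R=R^*$ and $\theta\to0$.*

**Proof.** See the appendix. □

## 5. The spherical covariance

The simulation experiment of Aldworth and Cressie (2003) used the spherical covariance and blocks that are equilateral triangles. For range $a$, the planar spectral density is obtained by integrating the three-dimensional one:
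$$f(\omega)\propto\int_{\mathbb R}\frac{(\sin r-r\cos r)^2}{r^6}\,dz,\qquad r^2=(a|\omega|/2)^2+z^2 .$$
This is continuous and positive. The integrand is $(1+\cos2r)/(2r^4)+O(r^{-5})$, so rescaling $z$ and applying the Riemann–Lebesgue lemma gives (M1) with $\alpha=1$.

For an equilateral triangle whose vertices have correlation $c$, the eigenvalues of $\mathbf P$ are $1-c$ and $1+2c-3V$. Since $V$ stays bounded away from 1 (Lemma 1), partitions into small triangles and single nodes are feasible.

Here $h=n^{-1/3}$ and $\Gamma(y)=2y^{-1/2}-1$ for $y\le1$. Table 1 collects the results.

**Table 1.** Spherical covariance, feasible partition with $\rho\le1/n$.

| Predictor | Local loss $\theta$ | SCDF error $R$ |
|---|---|---|
| Best predictor $F^*$ | not applicable | $R^*\asymp n^{-5/6}$ |
| OK and CK | $\lesssim n^{-1/3}$ | $\asymp n^{-2/3}$ |
| PC, when it exists | $\lesssim n^{-1/3}$ | $\gtrsim n^{-2/3}$ |
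| Best linear, or best matched, surface for a given $\theta_0\in[Kn^{-1/3},1]$ | $\le\theta_0$ | $\asymp\theta_0^{-1/2}n^{-5/6}$ |
| Matched surface from (4.3) | $\to1$ | $R^*\{1+O(n^{-1/6})\}$ |

## 6. Conclusions

Under (M1)–(M3), the constraints (P1) and (P2) on fine feasible partitions leave room for an efficient predictor of the SCDF. The difficulty lies in also keeping the local MSPE near its minimum. For $\alpha\le4/3$, that costs any linear map an unbounded factor for the SCDF. For every $0<\alpha<2$, an efficient linear map must have asymptotically at least twice the kriging variance at all but a vanishing fraction of locations. A map that is asymptotically optimal for both purposes has to be nonlinear.

These are large-sample statements with unspecified constants, so they do not conflict with the simulations of Aldworth and Cressie (2003), where $n=10$. We have not treated a single fixed threshold, estimated covariances, or non-Gaussian signals. Nor do we claim that the condition $\rho^\alpha\le1/n$ in Proposition 5 is necessary.

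## Appendix

For random variables, write $\|X\|^2=E|X|^2$ and $\langle X,Y\rangle=E[X\bar Y]$. Integrals in $s$ and $u$ are over $D$ unless stated otherwise. Put
$$w_s=S(s)-\mu,\qquad m_s=\hat S_{\rm sk}(s)-\mu,\qquad e_s=w_s-m_s .$$
Then $m_s$ is the projection of $w_s$ on the span $\mathcal H$ of the $Z(s_i)-\mu$, and $\|m_s\|^2=1-\sigma_s^2$. By (M1), $f\lesssim f_0$, and dominated convergence shows that $\{1-C(\xi)\}/|\xi|^\alpha$ has a positive limit at 0. Hence, on $D$,
$$\max\{\|m_s-m_u\|,\ |\sigma_s-\sigma_u|\}\le\|w_s-w_u\|\asymp|s-u|^{\alpha/2}. \tag{A.1}$$

A *family* $z=(z_s)_{s\in D}$ is a measurable, zero-mean process that is linear in the centered signal and the errors. Define
$$\Lambda(z)\equiv\sup_{\|Y\|\le1}\int|\langle z_s,Y\rangle|^2ds,$$
which is the norm of the integral operator with kernel $\langle z_s,z_u\rangle$. If $L$ is a nonnegative-definite kernel with $L(s,s)\le1$, then
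$$\iint\langle z_s,z_u\rangle L(s,u)\,ds\,du\le\Lambda(z). \tag{A.2}$$
Indeed, regard $L$ as the covariance of a process $G$, and take expectations in $\iint\langle z_s,z_u\rangle G_sG_u\le\Lambda(z)\int G_s^2$.

Call $z$ *close* if $\sup_s\|z_s-w_s\|\lesssim h^{\alpha/2}$. For such a family, $\|z_s-z_u\|\ge\|w_s-w_u\|/2$ once $|s-u|$ exceeds a constant multiple of $h$. Therefore
$$\sup_s\int e^{-x\|z_s-z_u\|^2}du\lesssim\min(1,x^{-2/\alpha})+h^2,\qquad x>0. \tag{A.3}$$

As is customary for occupation measures (Geman and Horowitz, 1980; Altmeyer, 2017), we work with Fourier transforms. Let $F_z$ be the SCDF of $\mu+z$. For $x>0$, put $\lambda=(2x)^{1/2}$ and
$$\phi_z=\int e^{i\lambda z_s}ds,\qquad \phi^*=E[\phi_w|\mathbf Z]=\int e^{i\lambda m_s-x\sigma_s^2}ds .$$
Plancherel's theorem gives
$$d(F_z,F^*)^2=\frac1\pi\int_0^\infty\|\phi_z-\phi^*\|^2(2x)^{-3/2}dx, \tag{A.4}$$
and likewise for $d(F_z,F_{z'})^2$. Since $\|\phi_z\|^2=\iint e^{-x\|z_s-z_u\|^2}$, every close family satisfies
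$$\|\phi_z\|^2\lesssim h^2,\qquad x\ge h^{-\alpha}. \tag{A.5}$$

Finally, put $g=\hat\mu-\mu$. For $z\in\mathcal H$, let $\nu(z)$ be the sum of its weights, so that $\langle g,z\rangle=V\nu(z)$. The contrasts, for which $\nu=0$, form the orthogonal complement of $g$ in $\mathcal H$. Define
$$\eta(z)=V^{1/2}\{1-\nu(z)\},\qquad \mathcal M=\{z\in\mathcal H:\nu(z)=1,\ \|z\|=1\}.$$
After centering, OK is $m_s+\{1-\nu(m_s)\}g$, at distance $|\eta(m_s)|$ from $m_s$. Similarly, CK is a point of $\mathcal M$ nearest to $m_s$.

**Lemma 1.** *(i) $\sup_s\{\sigma_s+|\eta(m_s)|\}\lesssim h^{\alpha/2}$.*

*(ii) $\Lambda(e)+\int\eta(m_s)^2ds\lesssim1/n$.*

*(iii) $1-V\gtrsim1$, and for $z\in\mathcal H$ with $\|z\|\le2$,*
$${\rm dist}(z,\mathcal M)\lesssim\big|1-\|z\|^2\big|+|\eta(z)| .$$

**Proof.** Take any $z\in\mathcal H$ with $\nu(z)=1$. Then $e_s$ is the projection of $w_s-z$ on $\mathcal H^\perp$, and $\eta(m_s)=\langle g/\|g\|,z-w_s\rangle$.

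(i) Let $z$ average the centered data within distance $h$ of $s$. Their number is of order $nh^2=h^{-\alpha}$, so $\|z-w_s\|\lesssim h^{\alpha/2}$.

(ii) Let $\tilde w_s$ be the centered datum in the cell containing $s$. It suffices to show that $\Lambda(\tilde w-w)\lesssim1/n$. The measurement-error part has $\Lambda\le\tau^2/n$, by Bessel's inequality.

For the signal part, let $Y$ be real with $\|Y\|\le1$, and put $G(s)=\langle w_s,Y\rangle$. The spectral representation gives $\int|\hat G|^2/f\lesssim1$, so $G$ has bounded norm in the Sobolev space $H^{1+\alpha/2}(\mathbb R^2)$. Apply the Sobolev embedding and the Poincaré inequality on the unit square, and rescale to a cell $B$. This gives
$$\sup_{s,u\in B}|G(s)-G(u)|^2\lesssim\int_B|\nabla G|^2+n^{-\alpha/2}\int_B\!\int_B\frac{|\nabla G(s)-\nabla G(u)|^2}{|s-u|^{2+\alpha}} .$$
The right sides have a bounded sum over cells, and each cell has area $1/n$.

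(iii) The variance $V$ is at most that of the sample mean, which tends to $\iint C(s-u)<1$. Write $z=\nu(z)g+p$, where $p$ is a contrast. Replacing $z$ by $z'=g+p$ moves it by $|\eta(z)|\le3$, and changes its squared norm by $O(|\eta(z)|)$. Rescaling $p$ to length $(1-V)^{1/2}$, in any direction if $p=0$, gives a point of $\mathcal M$. This last step moves $z'$ by at most $|1-\|z'\|^2|/(1-V)^{1/2}$. □

In particular, $m$ is close. Also
$$\|\phi^*\|^2=\iint e^{-x(\|m_s-m_u\|^2+\sigma_s^2+\sigma_u^2)}\le\|\phi_m\|^2, \tag{A.6}$$
so (A.5) holds for $\phi^*$ too.

**Proof of Proposition 1.** Put $q=\tau^2/(2\pi)^2$ and $\kappa=\int f_0q/(f_0+q)\,d\omega$. The bound on $\sup\sigma_s^2$ is in Lemma 1.

*Upper limit for $\sigma_s^2$.* Let $k$ have a transform $\hat k(\omega)=\int e^{i\omega'\xi}k(\xi)d\xi$ that is real, even, smooth, compactly supported, and equal to 1 near 0. For a fixed interior point $s$, predict $w_s$ by $\int h^{-2}k((u-s)/h)\tilde w_u\,du$.

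The measurement errors contribute variance at most $\tau^2(nh^2)^{-1}\int k^2=h^\alpha q\int\hat k^2$. In the signal part, replace each site by $u$ and extend the integral to $\mathbb R^2$. By (A.1) and the rapid decay of $k$, this changes the predictor by $o(h^{\alpha/2})$ in norm. The remaining error has variance $\int\{1-\hat k(h\omega)\}^2f(\omega)d\omega$. Thus
$$\limsup h^{-\alpha}\sigma_s^2\le\int\{(1-\hat k)^2f_0+q\hat k^2\}=\kappa+\int(f_0+q)\Big(\hat k-\frac{f_0}{f_0+q}\Big)^2 .$$
The last integral can be made arbitrarily small. Lemma 1(i) and Fatou's lemma then give $\limsup h^{-\alpha}\int\sigma_s^2\le\kappa$.

*Lower limit for $\sigma_s^2$.* Let $p$ be real, even, smooth, and compactly supported away from 0. Let $Y$ be the linear functional of the centered signal with spectral function $e^{i\omega's}h^2p(h\omega)/f(\omega)$. Then
$$\langle Y,w_u\rangle=\hat p((u-s)/h),\qquad \|Y\|^2\sim h^{-\alpha}\int p^2/f_0 .$$
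The variable $Y'=Y-\tau^{-2}\sum_i\langle Y,w_{s_i}\rangle\varepsilon_i$ is orthogonal to $\mathcal H$. Hence $|\int p|=|\langle Y',e_s\rangle|\le\|Y'\|\sigma_s$. Since $n^{-1/2}=o(h)$, an upper Riemann sum gives, uniformly in $s$,
$$\tau^{-2}\sum_i\hat p((s_i-s)/h)^2\le h^{-\alpha}\Big\{\int p^2/q+o(1)\Big\}.$$
Therefore $\liminf h^{-\alpha}\inf_s\sigma_s^2\ge(\int p)^2/\int p^2(1/f_0+1/q)$. Taking smooth truncations of $p=f_0q/(f_0+q)$ yields $\kappa$.

*The order of $R^*$.* We have
$$\|\phi_w-\phi^*\|^2=\|\phi_w\|^2-\|\phi^*\|^2=2x\int_0^1\!\iint\langle e_s,e_u\rangle\,e^{2x(\langle m_s,m_u\rangle+r\langle e_s,e_u\rangle-1)}\,ds\,du\,dr .$$
This is $O(x/n)$ by (A.2) and Lemma 1(ii). It is also at most $\|\phi_w\|^2\lesssim x^{-2/\alpha}$. Splitting (A.4) at $x=h^{-\alpha}$ gives $R^*\lesssim h^{2+\alpha/2}$.

Conversely, take $x=yh^{-\alpha}$ with $y\ge1$. Then $\|\phi_w\|^2\gtrsim h^2y^{-2/\alpha}$ by (A.1), while $\|\phi^*\|^2\lesssim h^2e^{-\kappa y}$ by (A.3) and (A.6). For a large fixed $y_0$, the difference is $\gtrsim h^2$ on $y_0\le y\le2y_0$. Now (A.4) gives $R^*\gtrsim h^{2+\alpha/2}$. □

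**Proof of Proposition 2.** Write $\hat S(s)-\mu=v_s=m_s+\delta_s$. Then ${\rm MSPE}[\hat S(s)]=\sigma_s^2+\|\delta_s\|^2$, so $\int\|\delta_s\|^2\asymp\theta h^\alpha$. We test the SCDF error against the kriging map:
$$H(x)\equiv\langle\phi_v-\phi^*,\phi_m\rangle=\iint\Big\{e^{-x\|v_s-m_u\|^2}-e^{-x(\sigma_s^2+\|m_s-m_u\|^2)}\Big\}. \tag{A.7}$$
By the Cauchy–Schwarz inequality,
$$\|\phi_v-\phi^*\|^2\ge H(x)^2/\|\phi_m\|^2. \tag{A.8}$$
The convexity inequality $e^{-a}-e^{-b}\ge e^{-b}(b-a)$ gives
$$H(x)\ge x\iint e^{-x(\sigma_s^2+\|m_s-m_u\|^2)}\big\{\sigma_s^2-\|\delta_s\|^2-2\|\delta_s\|\,\|m_s-m_u\|\big\}.$$

Let $1\le x\le h^{-\alpha}$, so that $e^{-x\sigma_s^2}\asymp1$. By (A.1), (A.3) and the inequality $re^{-xr^2}\le x^{-1/2}e^{-xr^2/2}$, we have, uniformly in $s$,
$$\int e^{-x\|m_s-m_u\|^2}du\asymp x^{-2/\alpha},\qquad\int\|m_s-m_u\|e^{-x\|m_s-m_u\|^2}du\lesssim x^{-1/2-2/\alpha}.$$
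Consequently, for some constants $c_1,c_2>0$,
$$H(x)\ge x^{1-2/\alpha}\{c_1h^\alpha-c_2\theta h^\alpha-c_2(\theta h^\alpha/x)^{1/2}\}.$$

Put $y=K_1(\theta+h^\alpha)$, where $K_1\ge1$ is a large constant, and suppose that $y<1$. On $yh^{-\alpha}\le x\le h^{-\alpha}$, the term in braces is at least $(c_1-2c_2K_1^{-1/2})h^\alpha\ge c_1h^\alpha/2$. By (A.8) and (A.4),
$$d(F_v,F^*)^2\gtrsim h^{2\alpha}\int_{yh^{-\alpha}}^{h^{-\alpha}}x^{1/2-2/\alpha}dx=h^{2+\alpha/2}\{\Gamma(y)-1\}.$$
By (3.1), $R/R^*\gtrsim\Gamma(y)$, and this is trivially true when $y\ge1$. Finally, $\Gamma(y)\asymp\Gamma(\theta+h^\alpha)$. □

**Proof of Proposition 3.** In this proof, constants may depend on $\epsilon$. Proposition 1 implies that $h^{-\alpha}\sigma_s^2\to\kappa$ in $L^1(D)$. Hence, for large $n$,
$$\|\delta_s\|^2\le(1-3\epsilon/4)\kappa h^\alpha$$
on a set of area at least $\epsilon/2$. For $s$ in this set and $|u-s|\le ch$ with $c$ small, (A.1) gives $\|v_s-m_u\|^2\le(1-\epsilon/2)\kappa h^\alpha$. On the other hand, $\sigma_s^2\ge(1-\epsilon/4)\kappa h^\alpha$ everywhere.

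Take $x=yh^{-\alpha}$ with $y\ge1$. Then (A.7) and (A.3) give, for positive constants $c_3,c_4$,
$$H(x)\ge h^2\{c_3e^{-(1-\epsilon/2)\kappa y}-c_4e^{-(1-\epsilon/4)\kappa y}\}.$$
For a large fixed $y_0$, this is $\gtrsim h^2$ on $y_0\le y\le2y_0$. There $\|\phi_v-\phi^*\|^2\gtrsim h^2$, by (A.8) and (A.5) for $m$. Thus $d(F_v,F^*)^2\gtrsim h^{2+\alpha/2}\asymp R^*$, which proves the first assertion.

An efficient sequence therefore eventually satisfies $\int{\rm MSPE}\ge(2-\epsilon)(\int\sigma_s^2-\epsilon\sup\sigma_s^2)$. Let $\epsilon\downarrow0$. □

The upper bounds need three more lemmas.

**Lemma 2.** *If $z$ and $z'$ are close, then $d(F_z,F_{z'})^2\lesssim\int\|z_s-z'_s\|^2ds+1/n$.*

**Proof.** Put $\Delta=z'-z$ and $z^r=z+r\Delta$, which is close uniformly in $0\le r\le1$. With $X=z^r_s-z^r_u$, Gaussian integration by parts gives
$$E[\Delta_s\Delta_ue^{i\lambda X}]=\{\langle\Delta_s,\Delta_u\rangle-2x\langle\Delta_s,X\rangle\langle\Delta_u,X\rangle\}e^{-x\|X\|^2}.$$
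Its modulus is $\lesssim(\|\Delta_s\|^2+\|\Delta_u\|^2)e^{-x\|X\|^2/2}$. Since $\partial_r\phi_{z^r}=i\lambda\int\Delta_se^{i\lambda z_s^r}ds$, (A.3) yields
$$\|\phi_{z'}-\phi_z\|^2\lesssim x\{\min(1,x^{-2/\alpha})+h^2\}\int\|\Delta_s\|^2ds .$$
Use this in (A.4) for $x\le h^{-4}$, and use (A.5) for larger $x$. The two ranges contribute $O(\int\|\Delta_s\|^2)$ and $O(h^4)$, and $h^4\le1/n$. □

We shall twice use the following *rotation*. An orthogonal map of $\mathcal H$ that fixes $g$ preserves (P1) and (P2) on a block, and such maps act transitively on $\mathcal M$. Hence, on a feasible partition, the centered predictor at one node of each block may be any prescribed element of $\mathcal M$. By (P2) and (A.1), the other nodes of that block are then within $O(\rho^{\alpha/2})$ of it in norm.

**Lemma 3.** *Suppose that the partition is feasible and $\rho^\alpha\le1/n$. Let $v^1,\dots,v^J$ be families in $\mathcal H$ such that, for some $a\le1$,*
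$$\|v_s^j-m_s\|\le a\sigma_s,\qquad J^{-1}\sum_j\int{\rm dist}(v_s^j,\mathcal M)^2ds\lesssim1/n .$$
*Put $\bar F=J^{-1}\sum_jF_{v^j}$. Then some matched surface has $\theta^{1/2}\le a+O(h)$ and $d(F_{\hat S},\bar F)^2\lesssim1/n$.*

**Proof.** For each block, draw $\xi_l\in D_l$ and $j_l\in\{1,\dots,J\}$ uniformly, independently of one another and of the data. Set $z_s=v^{j_l}_{\xi_l}$ on $D_l$.

Given the data, $F_z(t)$ has mean $\bar F(t)$ and variance $\sum_l|D_l|^2G_l(t)\{1-G_l(t)\}$, where $G_l$ is the distribution function of $\mu+v^{j_l}_{\xi_l}$ under the draw. The integral $\int G_l(1-G_l)dt$ is half the mean absolute difference of two independent draws, so its expectation is bounded. Thus $d(F_z,\bar F)^2$ has mean $O(\sum_l|D_l|^2)=O(\rho^2)=O(1/n)$ over the draw. By Markov's inequality, we can fix a draw for which
$$d(F_z,\bar F)^2+\int{\rm dist}(z_s,\mathcal M)^2ds\lesssim1/n .$$

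By rotation, take a centered matched surface $\hat v$ whose value at one node of each block is a point of $\mathcal M$ nearest to that block's $z_s$. Then
$$\|\hat v_s-z_s\|\le{\rm dist}(z_s,\mathcal M)+O(n^{-1/2}),\qquad\|z_s-m_s\|\le a\sigma_s+O(n^{-1/2}),$$
where the second bound uses (A.1). Lemma 1 gives ${\rm dist}(m_s,\mathcal M)\lesssim h^{\alpha/2}$, so both $z$ and $\hat v$ are close. Lemma 2 now gives $d(F_{\hat v},F_z)^2\lesssim1/n$. The bound on $\theta$ follows from Minkowski's inequality, since $n^{-1}/\int\sigma_s^2\asymp h^2$. □

**Lemma 4.** *There are constants $K_0\ge1$ and $b_0>0$ with the following property. For $K_0h\le b\le b_0$ and $\vartheta=(h/b)^\alpha$, some family $v$ in $\mathcal H$ satisfies*
$$\|v_s\|=1,\quad\|v_s-m_s\|^2\lesssim\vartheta\sigma_s^2,\quad\int\eta(v_s)^2ds\lesssim1/n,\quad d(F_v,F^*)^2\lesssim R^*\Gamma(\vartheta).$$

**Proof.** *The filter.* Fix a nonzero smooth $k\ge0$ with compact support in $(0,1)^2$, and put $\psi=-\nabla^4k$, where $\nabla^4$ is the squared Laplacian. Then $\int\psi=0$ and $|\hat\psi(\omega)|\lesssim\min(1,|\omega|^4)$. For $b\le1/2$, let
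$$\psi_s(u)=b^{-2}\psi(O_s(u-s)/b),$$
where $O_s$ reverses those coordinates in which $s$ exceeds $1/2$. Thus $\psi_s$ is supported in $D$.

Let $\beta_s=\int\psi_s(u)w_u\,du$. On each quadrant of $D$, this is a stationary filtered version of $w$. Inserting the bounds on $\hat\psi$ and $f$ into the spectral representation, and rescaling $\omega$, gives
$$\|\beta_s\|^2+|\langle\beta_s,w_u\rangle|\lesssim b^\alpha,\qquad\int\langle\beta_s,w_u\rangle^2du\lesssim b^{2+2\alpha},\qquad\Lambda(\beta)\lesssim b^{2+\alpha}. \tag{A.9}$$
As $b\to0$, the ratio $\langle\beta_s,w_s\rangle/b^\alpha$ tends, uniformly in $s$, to a positive multiple of
$$\int|\xi|^\alpha\nabla^4k(\xi)\,d\xi=\alpha^2(2-\alpha)^2\int k(\xi)|\xi|^{\alpha-4}d\xi>0 .$$

Let $B_s=\int\psi_s(u)m_u\,du$, which is the projection of $\beta_s$ on $\mathcal H$. Then
$$\langle B_s,m_u\rangle=\langle\beta_s,w_u\rangle-\int\psi_s(\xi)\langle e_\xi,e_u\rangle d\xi .$$
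The last term is $O(h^\alpha)$, and its squared $L^2(du)$ norm is $\lesssim\Lambda(e)^2b^{-2}\lesssim b^{2+2\alpha}$. So (A.9) holds with $(B,m)$ in place of $(\beta,w)$. Moreover, $\langle B_s,m_s\rangle\gtrsim b^\alpha$ if $K_0$ is large and $b_0$ is small.

*The family.* Let $c_s\ge0$ solve $2c_s\langle B_s,m_s\rangle+c_s^2\|B_s\|^2=\sigma_s^2$, so that $c_s\lesssim\vartheta$. Put $\delta_s=c_sB_s$ and $v=m+\delta$. This is (4.2), and $\|v_s\|=1$. Because $\int\psi_s=0$,
$$\eta(v_s)=\eta(m_s)+c_s\int\psi_s(u)\eta(m_u)du .$$
Young's inequality on each quadrant and Lemma 1(ii) give $\int\eta(v_s)^2\lesssim1/n$.

For $0\le r\le1$, put $z^r=m+r\delta$. The bounds on $B$ give
$$\begin{aligned}&\|\delta_s\|^2\lesssim h^{2\alpha}b^{-\alpha}=\vartheta h^\alpha,&&\Lambda(\delta)\lesssim h^{2\alpha}b^{2-\alpha},\\&|\langle\delta_s,z_u^r\rangle|\lesssim h^\alpha,&&\int\langle\delta_s,z^r_u\rangle^2du\lesssim h^{2\alpha}b^2.\end{aligned} \tag{A.10}$$
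The last bound uses $\int\langle\delta_s,\delta_u\rangle^2du\le\|\delta_s\|^2\Lambda(\delta)$. Each $z^r$ is close, and $\|z_s^r\|\le1$ by convexity.

*The SCDF error.* Define
$$\chi_r=\int\exp\{i\lambda z_s^r+x(\|z_s^r\|^2-1)\}ds,$$
so that $\chi_0=\phi^*$ and $\chi_1=\phi_v$. We have $\langle\chi_r,\chi_{r'}\rangle=\iint\exp\{2x(\langle z_s^r,z_u^{r'}\rangle-1)\}$. Differentiating in $r$ and $r'$ gives
$$\|\partial_r\chi_r\|^2=\iint\{2x\langle\delta_s,\delta_u\rangle+4x^2\langle\delta_s,z_u^r\rangle\langle z_s^r,\delta_u\rangle\}L(s,u),$$
where $L(s,u)=\exp\{2x(\langle z_s^r,z_u^r\rangle-1)\}$. This kernel is nonnegative definite, and $0\le L(s,u)\le e^{-x\|z_s^r-z_u^r\|^2}$. It follows that
$$\|\phi_v-\phi^*\|^2\lesssim\begin{cases}xh^{2\alpha}b^{2-\alpha},&x\le b^{-\alpha},\\ h^{2\alpha}x^{2-2/\alpha},&b^{-\alpha}\le x\le h^{-\alpha},\\ h^2,&x\ge h^{-\alpha}.\end{cases}$$
The first line uses (A.2), the Cauchy–Schwarz inequality and the right column of (A.10). The second uses (A.3) and the left column. The third follows from (A.5) and (A.6).

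In (A.4), the three ranges contribute at most constant multiples of $h^{2+\alpha/2}$ times $\vartheta^{3/2-2/\alpha}$, $\Gamma(\vartheta)-1$ and 1, respectively. Each of these factors is $\lesssim\Gamma(\vartheta)$. □

**Proof of Proposition 4.** (i) By Lemma 1, ${\rm dist}(m_s,\mathcal M)\lesssim\sigma_s^2+|\eta(m_s)|$. Hence each of the three centered surfaces $z$ is close, and
$$\int\|z_s-m_s\|^2ds\lesssim h^{2\alpha}+1/n\lesssim h^{2\alpha}.$$
So $\theta\lesssim h^\alpha$, and Proposition 2 gives the lower bound on $R$. For the upper bound, take $v$ from Lemma 4 with $b=b_0$. Lemma 2 gives $d(F_z,F_v)^2\lesssim h^{2\alpha}\lesssim R^*\Gamma(h^\alpha)$, and (3.1) applies.

(ii) By (4.1), ${\rm var}[\hat{\mathbf S}_{\rm pc}-\hat{\mathbf S}_{\rm ok}]=(\mathbf P^{1/2}-\mathbf Q^{1/2})^2$ on each block. We use the inequality of Araki and Yamagami (1981): for real matrices $\mathbf A,\mathbf B$ of the same size,
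$${\rm tr}\big[\{(\mathbf A'\mathbf A)^{1/2}-(\mathbf B'\mathbf B)^{1/2}\}^2\big]\le2\,{\rm tr}\big[(\mathbf A-\mathbf B)'(\mathbf A-\mathbf B)\big].$$

Fix a block with nodes $u_i$, and fix $s\in D_l$. Rotate PC so that one node carries the CK predictor at $s$, and write the rotated, centered predictors as $g+p_i$. Let $r_u$ be the projection of $w_u$ on the contrasts, so that centered OK is $g+r_u$. The $p_i$ have Gram matrix $\mathbf P$, the $r_{u_i}$ have Gram matrix $\mathbf Q$, and
$$\|p_i-r_{u_i}\|\le{\rm dist}(m_s,\mathcal M)+O(\rho^{\alpha/2}).$$
So the average over the block of ${\rm var}[\hat S_{\rm pc}(u_i)-\hat S_{\rm ok}(u_i)]$ is $\lesssim{\rm dist}(m_s,\mathcal M)^2+\rho^\alpha$.

Integrate over $s\in D_l$ and sum over blocks. Pixels have equal areas, and OK varies within a pixel by $O(\rho^{\alpha/2})$ in norm. Together with (i), this gives $\int\|\hat S_{\rm pc}-\hat S_{\rm sk}\|^2\lesssim h^{2\alpha}+\rho^\alpha$. That is the bound on $\theta$, and Proposition 2 gives the bound on $R$. □

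**Proof of Proposition 5.** (i) Use Lemma 4 with $\vartheta=c\theta_0$. Choose $c$ so small that $b\ge K_0h$ and $\|v_s-m_s\|\le\theta_0^{1/2}\sigma_s/2$. Then choose $K$ so large that $\theta_0\ge Kh^\alpha$ implies $b\le b_0$. By Lemma 1(iii), Lemma 3 applies with $J=1$. It gives a matched surface with
$$\theta^{1/2}\le\theta_0^{1/2}/2+O(h)\le\theta_0^{1/2},\qquad R\lesssim R^*\Gamma(c\theta_0)+1/n\lesssim R^*\Gamma(\theta_0).$$

(ii) Let $W_1,\dots,W_J$, with $J=n-1$, be an orthonormal basis of the contrasts, and put $v^j_s=m_s+\sigma_sW_j$. Then $\eta(v_s^j)=\eta(m_s)$ and $\|v_s^j\|^2-1=2\sigma_s\langle m_s,W_j\rangle$. Since $\sum_j\langle m_s,W_j\rangle^2\le1$, Lemma 1 shows that Lemma 3 applies with $a=1$.

The $W_j$ are independent standard normal variables. If $\hat G$ is their empirical distribution function, then
$$\bar F(t)-F^*(t)=\int(\hat G-\Phi)\{(t-\hat S_{\rm sk}(s))/\sigma_s\}ds .$$
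Apply Jensen's inequality and change variables in $t$, for each realization. This gives
$$d(\bar F,F^*)^2\le\Big(\int\sigma_s\,ds\Big)\,E\int_{\mathbb R}(\hat G-\Phi)^2\lesssim h^{\alpha/2}/n .$$
Hence the matched surface from Lemma 3 has $\theta\le1+O(h)$ and $R-R^*\lesssim1/n\asymp h^{\alpha/2}R^*$. □

**Proof of Proposition 6.** The rank $U$ is uniformly distributed over $D$. So the SCDF of $\hat S_{\rm rk}$ is $F^*$, and $R=R^*$.

Put $M_p=E\int|\hat S_{\rm rk}(s)-\hat S_{\rm sk}(s)|^pds$, so that $\theta=M_2/\int\sigma_s^2$. For each realization, the two surfaces form the monotone coupling of $F^*$ and $F_m$, which minimizes the mean $p$th-power distance for every $p\ge1$. Another coupling adds independent $N(0,\sigma_s^2)$ noise to $\hat S_{\rm sk}(s)$. Hence $M_3\lesssim h^{3\alpha/2}$.

Also, $M_1=E\int|F_m-F^*|\,dt$. Split this integral at $|t-\mu|=\log n$. The Cauchy–Schwarz inequality and Gaussian tails give
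$$M_1\lesssim(\log n)^{1/2}d(F_m,F^*)+1/n .$$
By Proposition 4(i), $d(F_m,F^*)^2\lesssim h^{2\alpha}+h^{2+\alpha/2}\log n$, so $M_1=o(h^{\alpha/2})$. Finally, $M_2\le(M_1M_3)^{1/2}=o(h^\alpha)$. □
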